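\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,indentfirst}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\textit{Proof.} }{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbb{E}}

\title{Optimal collusion and market transparency in a sequential search market: symmetric equilibrium payoffs at every discount factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all strongly symmetric equilibrium payoffs of the infinitely repeated Stahl search market with unit demand, publicly observed past prices and public randomization. Mixed strategies are allowed, and the number of firms and the discount factor are arbitrary. When the one-shot reservation price is below the buyers' valuation, two critical discount factors follow in closed form. The higher one is necessary and sufficient for the monopoly allocation. With at least three firms, symmetric equilibrium profits can exceed the one-shot level if and only if the discount factor exceeds the lower one. Between the two, an optimal symmetric cartel uses a list price, random discounts and price wars on the equilibrium path. Both thresholds increase with the share of informed buyers, so the U-shape known under Nash reversion disappears. The first section presents the problem, the second solves the repeated game, and the third computes the thresholds.
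\end{abstract}

\section{Introduction}

Petrikaite (2016), for two firms, and De Tullio and Puleio (2021), for any number, ask whether better informed buyers make collusion harder. Their market is the unit-demand version of Stahl (1989) studied by Janssen et al (2005). There are $N\ge2$ sellers of a homogeneous good, which every buyer values at $v$. A share $\lambda\in(0,1)$ of the buyers, the \textit{shoppers}, see all prices. The others see one price for free and pay $s\in(0,v)$ for each further quotation. Throughout, we write
\begin{gather*}
n=N-1,\qquad a=\frac{1-\lambda}{N},\qquad \beta=\frac{\lambda}{a},\qquad d(y)=a+\lambda y^{n},\\
g(y)=\frac{a}{d(y)}=\frac1{1+\beta y^n},\qquad G=\int_0^1g(y)\,dy,\qquad h=1-G .
\end{gather*}
The symmetric one-shot equilibrium gives each firm $\pi^*=a\min\{p^*,v\}$, where $p^*=s/h$. The quantity $h$ increases strictly with $\lambda$, and $\hat\lambda$ denotes the share at which $p^*=v$. For $\lambda\ge\hat\lambda$, permanent reversion to the one-shot equilibrium sustains the price $v$ when the discount factor $\delta$ is at least
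\begin{equation}\label{nash}
\delta^*=\frac{\lambda n}{1+\lambda n-(1-\lambda)p^*/v}.
\end{equation}
The two papers prove that $\delta^*$ first falls and then rises on $(\hat\lambda,1)$. This suggests that informing buyers can help a cartel.

Equation (\ref{nash}) concerns one agreement and one punishment. It leaves open what the firms can achieve when they choose both optimally, and in particular whether they can collude at all when the monopoly price is out of reach. We answer these questions for strongly symmetric equilibria. There are two difficulties. The buyers' search rule responds to the price distribution, so even the harshest punishment is endogenous. Moreover, firms randomize, and only realized prices can be monitored.

We measure prices and $v$ net of a unit cost $c\ge0$, so that prices are at least $-c$, and we put $\sigma=\max\{s-c,0\}$. The usual normalization is $c=0$. Buyers observe past prices, so they know when a punishment is under way, as they implicitly do in (\ref{nash}). There are three results.

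\begin{enumerate}
\item For all parameter values, Theorem 1 gives the set of strongly symmetric equilibrium payoffs and strategies attaining its endpoints. The set is determined by a scalar equation whose terms are explicit finite-dimensional programs.

\item For $\lambda\ge\hat\lambda$, Theorem 2 shows that some equilibrium, symmetric or not, sustains the monopoly allocation if and only if $\delta\ge\overline\delta$, where
\begin{equation}\label{upper}
\overline\delta=\frac{\lambda n}{1+\lambda n-(1-\lambda)\sigma/v}.
\end{equation}

\item For $\lambda>\hat\lambda$ and $N\ge3$, Theorem 3 shows that some strongly symmetric equilibrium pays more than $\pi^*$ if and only if $\delta>\underline\delta$, where
\begin{equation}\label{lower}
\underline\delta=\frac{(N-1)(1-G)}{N+(N-1)G}.
\end{equation}
This formula can fail for $N=2$.
\end{enumerate}

Both thresholds increase strictly with $\lambda$, and they can be far apart. Take $\lambda=1/2$, $s=v/5$ and $c=0$. With three firms, $(\underline\delta,\overline\delta,\delta^*)\approx(0.19,\,0.53,\,0.57)$. With ten firms the values are about $(0.12,\,0.83,\,0.89)$. In this example entry makes the monopoly price harder to sustain, but it lowers the patience needed for some collusive gain, however small. Between the thresholds, every symmetric collusive equilibrium has dispersed prices, so a test based on a common collusive price misses all of them.

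The tools from repeated games are standard. Optimal punishments go back to Abreu (1986, 1988) and, for price competition, to Lambson (1987). Theorem 2 is an application of their ideas. The recursive argument in Proposition 1 is that of Abreu et al (1990), in the scalar form of Cronshaw and Luenberger (1994); see Fudenberg et al (1990) for short-lived players and unobserved mixing. The new work lies in solving the two resulting problems over all price distributions, and in the inequality behind Theorem 3.

Among related models, Schultz (2005, 2017) finds that consumer information hinders collusion in settings without an endogenous reservation price. Bernheim and Madsen (2017) obtain random price cuts in optimal cartels of firms with asymmetric costs. De Roos and Smirnov (2020) show that price dispersion over time can help a cartel facing inattentive buyers. Price wars on the equilibrium path arise from demand shocks in Green and Porter (1984), whereas the only noise here is created by the firms. To our knowledge, the payoff set of the repeated Stahl market and the threshold (\ref{lower}) have not been obtained before.

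\section{The general case}

In this section $N\ge2$, $\lambda\in(0,1)$ and $\delta\in(0,1)$ are arbitrary. Each period begins with a public random draw, after which firms simultaneously set prices in $[-c,\infty)$. A new unit mass of buyers then arrives. Everyone observes the public draws and all past prices. Firms maximize average discounted profit.

Non-shoppers visit firms in uniformly random order, with free recall. They believe that unvisited firms follow their equilibrium strategies, search optimally, and stop when indifferent. Ties between firms are split evenly. A perfect equilibrium is \textit{strongly symmetric}, or simply \textit{symmetric}, if after every history all firms draw their prices independently from a common distribution $F$.

\subsection{Deriving the fixed-point equation}

Given $F$, define $r$ by $\int(r-p)_+\,dF(p)=s$, and let $R=\min\{r,v\}$ and $e=1-F(R)$. By the reservation price rule (Weitzman, 1979), a non-shopper with firms left to visit continues if and only if both $v$ and her best quotation exceed $r$. Let $\omega(p)$ be the probability that price $p$ wins the shoppers. A firm's profit is $\pi(p)=pD(p)$, where
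\[
D(p)=\begin{cases}ab+\lambda\,\omega(p),&p\le R,\\ \omega(p),&R<p\le v,\\ 0,&p>v.\end{cases}
\]
Here $b=1+e+\dots+e^n$ if $r<v$, and $b=1$ otherwise.

Continuation payoffs act as a bonus common to all firms. For $k\ge0$, a \textit{bonus} is a symmetric measurable function $\tau$ of the $N$ prices with values in $[0,k]$. Let $t(p)=\E\,\tau(p,p_2,\dots,p_N)$, where rivals draw from $F$. Let $X(k)$ be the set of numbers $x$ for which some $F$ and some bonus satisfy
\begin{equation}\label{enf}
\pi(p)\le x\ \text{ for all }p,\qquad \pi(p)+t(p)=x\ \text{ for $F$-almost all }p .
\end{equation}
Put $m(k)=\inf X(k)$ and $M(k)=\sup X(k)$. We have $\pi^*\in X(0)$ and $X(k)\subset[0,v/N+k]$. When $k$ grows, we can keep the bonus unchanged or add a constant to it. Hence $m(k)$ is nonincreasing and $M(k)-k$ is nondecreasing. Propositions 3 and 4 will show, independently of the next result, that $m(k)$ and $M(k)$ are attained.

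\begin{proposition}
The equation
\begin{equation}\label{fix}
k=\delta\,[M(k)-m(k)]
\end{equation}
has a largest solution $k^*$, which is also the largest $k$ with $k\le\delta[M(k)-m(k)]$. The set of symmetric equilibrium payoffs is $[m(k^*),\,M(k^*)-k^*]$.
\end{proposition}

\begin{proof}
The right side of (\ref{fix}) is nonnegative, nondecreasing and at most $\delta(v/N+k)$. Tarski's fixed-point theorem gives the first claim.

Let $w$ and $W$ be the infimum and supremum of symmetric equilibrium payoffs, and let $k=\delta(W-w)/(1-\delta)$. Consider an equilibrium after the public draw, with value $V$ and continuation function $u$. The average of $\delta(u-w)/(1-\delta)$ over permutations of the prices is a bonus. The incentive constraints give (\ref{enf}) with $V=(1-\delta)x+\delta w$. Therefore $w\ge m(k)$ and $W\le(1-\delta)M(k)+\delta w$. These inequalities imply $k\le\delta[M(k)-m(k)]$ and $W\le M(k)-k$. Thus $k\le k^*$, and monotonicity gives both bounds.

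Conversely, if $k^*=0$, repeat the one-shot equilibrium. Otherwise take pairs $(F,\tau)$ attaining $M(k^*)$ and $m(k^*)$, and use them in a \textit{collusive} state and a \textit{war} state. Set $\tau=0$ whenever some price violates the equality in (\ref{enf}). From either state, move to the collusive state with probability $\tau/k^*$ and to the war state otherwise. By (\ref{fix}), the numbers $W=M(k^*)-k^*$ and $w=m(k^*)$ satisfy $\delta(W-w)=(1-\delta)k^*$. They are therefore the values of the two states, and (\ref{enf}) excludes profitable one-shot deviations. An initial public draw gives every intermediate payoff.
\end{proof}

From now on, let
\[
\kappa=\frac{Nk}{n},\qquad k_0=\frac{\lambda nv}{N},\qquad k_1=\frac{asn}{N}.
\]
The next fact limits the use of prices above $R$.

\begin{proposition}
If (\ref{enf}) holds and $e>0$, then $x\le\kappa$.
\end{proposition}

\begin{proof}
If $F$ has mass above $v$, those prices earn nothing, so $x\le k$. Otherwise let $\ell\in(R,v]$ be the top of the support. If $\ell\le0$, or if $\ell$ is not an atom, the essential infimum of profit is at most zero, and again $x\le k$. If $\ell>0$ has mass $q>0$, it earns $\ell q^n/N$, while undercutting shows that $\ell q^n\le x$. Hence $x-k\le x/N$.
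\end{proof}

When $e=0$, write the price as a nonincreasing function $p(y)$ of a uniform variable $y\in[0,1]$. Each atom corresponds to an interval, called a \textit{cell}. The remaining points count as degenerate cells. Let $d_I$ be the mean of $d$ over an interval $I$, and put $\bar d(y)=d_I$ when $I$ is the cell of $y$. A firm charging $p(y)$ sells $\bar d(y)$, and a slight undercut sells $d(\sup I)$ in the limit. Writing $t(y)$ for $t(p(y))$, condition (\ref{enf}) gives, almost everywhere,
\begin{equation}\label{cell}
p(y)\bar d(y)+t(y)=x,\qquad p(y)\,d(\sup I)\le x .
\end{equation}

\subsection{Solving the punishment problem}

For a partition $P$ of $[0,1]$ into finitely many intervals, define
\[
G_P=\sum_{I\in P}\frac{a|I|}{d_I},\qquad x_P=k+\frac{as-k}{1-G_P},\qquad \varepsilon_I=1-\frac{d_I}{d(\sup I)} .
\]
Call $P$ \textit{admissible} if $x_P\varepsilon_I\le k$ for every $I\in P$. By Jensen's inequality, merging intervals lowers $G_P$. Since $d_{[0,1]}=1/N$,
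\begin{equation}\label{jensen}
1-\lambda\le G_P<G,\qquad\text{and hence}\qquad h<\lambda .
\end{equation}
The inequality $G\ge1-\lambda$ is Proposition 3 of De Tullio and Puleio (2021).

\begin{proposition}
The value $m(k)$ is attained and equals $\min\{\pi^*,\widetilde m(k)\}$, where
\[
\widetilde m(k)=\begin{cases}
\inf\{x_P:P\text{ admissible}\},&k<k_1,\\[3pt]
\max\left\{a\sigma,\ \dfrac{as-(1-\lambda)k}{\lambda}\right\},&k\ge k_1,
\end{cases}
\]
and $\inf\emptyset=\infty$. The infimum is a minimum whenever it is below $\pi^*$.
\end{proposition}

\begin{proof}
\textit{Lower bound.} Let $x\in X(k)$ with $x<\pi^*$. Then $r<v$, since otherwise the price $v$ earns at least $av\ge\pi^*$. A deviation to $r$, together with $x\ge0$, gives $x\ge ab\,r$. Since $r\ge s-c$, we get $x\ge a\sigma$.

Conditional on $p\le r$, mean demand is $(1-e^N)/(N(1-e))=b/N$ and the mean price is $r-s/(1-e)$. Demand is nonincreasing in price, so their covariance is nonpositive. Thus
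\[
x-k\le\frac bN\Big(r-\frac{s}{1-e}\Big)\le\frac{x}{1-\lambda}-\frac sN ,
\]
or equivalently
\begin{equation}\label{pool}
x\ge\frac{as-(1-\lambda)k}{\lambda}.
\end{equation}
This proves the bound for $k\ge k_1$.

For $k<k_1$, inequality (\ref{pool}) gives $x>as>\kappa$, so $e=0$ by Proposition 2. Then $r=s+\E p$, and (\ref{cell}) implies
\[
x\ge ar\ge as+(x-k)\int_0^1\frac{a}{\bar d},\qquad x\varepsilon_I\le k\ \text{ for every cell }I.
\]
If $k=0$, all cells are degenerate and $x\ge as/h\ge\pi^*$, a contradiction.

If $k>0$, put $\eta=k/(\lambda nv)$. Every interval of length at most $\eta$ satisfies $x\varepsilon_I\le k$, because $\varepsilon_I\le\lambda n|I|/a$ and $x<av$. Keep the finitely many cells longer than $\eta/2$. Group the other cells into finitely many intervals of length at most $\eta$. By Jensen's inequality the resulting partition satisfies $x\ge as+(x-k)G_P$, that is, $x\ge x_P$. It is therefore admissible.

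We may also merge adjacent intervals of total length at most $\eta$ until no such pair remains. This leaves at most $1+2/\eta$ intervals. Continuity in the cut points and compactness then show that an infimum below $\pi^*$ is attained.

\textit{Construction.} Since $\pi^*\in X(k)$, assume $x=\widetilde m(k)<\pi^*$.

For $k<k_1$, take an optimal $P$, charge $(x-k)/d_I$ with probability $|I|$, and set $\tau\equiv k$. All these prices are below $x/a$, and their mean is $x/a-s$. Hence $r=x/a<v$. Each prescribed price earns $x-k$. Any other price below the highest one earns at most $x$, by admissibility. Higher prices earn at most $ar=x$.

For $k\ge k_1$, let every firm charge $p=x/a-s\ge-c$, and use the constant bonus $x-p/N=as-\lambda p/N$. The definition of $x$ and the inequality $k\ge k_1$ give $N(as-k)\le\lambda p\le as$. So the bonus lies in $[0,k]$. Undercutting earns at most $(a+\lambda)p\le a(p+s)=x$, and raising the price earns at most $ar=x$.
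\end{proof}

\subsection{Solving the reward problem}

The best distribution will put mass $q$ on a \textit{list price} $\ell$ and spread the rest over lower prices. The gain from undercutting the list price is
\[
T=\ell\,\big[d(q)-d_{[0,q]}\big]=\frac nN\,\lambda\ell q^n .
\]
The bonus must compensate this gain. Because it is common, it also rewards firms that offer discounts, and this deepens their discounts. To measure that effect, take $\mu\ge0$ and define the score
\[
\varphi(y)=\begin{cases}\mu,&y\le q,\\-1/d(y),&y>q,\end{cases}\qquad Z=\sum_{i=1}^N\varphi(y_i),
\]
where the $y_i$ are independent and uniform. Every symmetric $\tau:[0,1]^N\to[0,k]$, with conditional mean $t(y)$ given $y_1=y$, satisfies
\begin{equation}\label{dual}
\int_0^1\varphi\,t=\frac1N\,\E[\tau Z]\le\frac kN\,\E Z_+ .
\end{equation}
This is the inequality behind the Neyman--Pearson lemma. Define the continuous function
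\[
S_k(\ell,q)=\ell\int_q^1\Big(1-\frac{d(q)}{d(y)}\Big)dy+\max_{0\le\mu\le n/a}\Big\{\mu qT-\frac kN\,\E Z_+\Big\}.
\]
It will be the mean discount from the list price.

\begin{proposition}
The value $M(k)$ is attained. If $k\ge k_0$, then $M(k)=v/N+k$. If $k<k_0$, then
\begin{equation}\label{prog}
M(k)=\max\{\ell\,d(q):\ 0\le\ell\le v,\ 0\le q\le1,\ T\le k,\ S_k(\ell,q)\le s\}.
\end{equation}
\end{proposition}

\begin{proof}
For $k\ge k_0$, the price $v$ and the bonus $\tau\equiv k$ attain the upper bound $v/N+k$. Suppose $k<k_0$. The pair $(\kappa/\lambda,1)$ is feasible in (\ref{prog}), with value $\kappa d(1)/\lambda\ge\kappa$.

\textit{Upper bound.} It suffices to consider $x\in X(k)$ with $x>\kappa d(1)/\lambda$. Then $e=0$ by Proposition 2, and prices are positive because $x>k$. Let $\ell$ be the top of the support, so that $\ell\le v$ and $\ell-\E p\le s$.

A deviation to $\ell$ gives $x\ge a\ell$. Also $x<\ell d(1)$. Otherwise $x\le k+\ell/N\le k+x/(Nd(1))$, which means $x\le\kappa d(1)/\lambda$. We can therefore define $q\in[0,1)$ by $x=\ell d(q)$.

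Let $q_0$ be the mass at $\ell$. Undercutting gives $\ell d(q_0)\le x$, so $q_0\le q$. Profits at $\ell$, or at prices approaching it, give $x-k\le\ell(a+\lambda q_0^n/N)$. Consequently $T\le k$.

We claim that, for every $\mu\ge0$,
\begin{equation}\label{key}
\int_0^1p\,(1+\varphi\bar d)\le\ell\int_0^q(1+\mu d).
\end{equation}
We check this cell by cell. Cells inside $[0,q]$ obey the bound because $p\le\ell$. Cells inside $[q,1]$ contribute at most zero, by Jensen's inequality.

It remains to treat a cell $I=[y_1,y_2]$ with $y_1<q<y_2$. By (\ref{cell}), its price satisfies $p\le\ell d(q)/d(y_2)$. Let $l_1,l_2$ be the lengths of $[y_1,q]$ and $[q,y_2]$, and let $d_1,d_2$ be the means of $d$ on them. The cell contributes
\begin{equation}\label{str}
\mu l_1\,p\,d_I+p\Big[l_1+\int_q^{y_2}\Big(1-\frac{d_I}{d}\Big)\Big].
\end{equation}
For $y>y_1$ we have
\[
1-\frac{d_{[y_1,y]}}{d(y)}=\frac{\lambda y^n}{d(y)}\Big(1-\frac{1}{1-y_1/y}\int_{y_1/y}^1z^n\,dz\Big),
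\]
a product of nonnegative nondecreasing functions of $y$. Hence $d_I/d(y_2)\le d_1/d(q)$, and the first term of (\ref{str}) is at most $\mu l_1\ell d_1$.

For the second term, convexity of $d$ gives
\[
d_2-d_1\le\frac{l_1+l_2}{2}\cdot\frac{d(y_2)-d(q)}{l_2}.
\]
Together with Jensen's inequality, this yields
\[
\int_q^{y_2}\Big(1-\frac{d_I}{d}\Big)\le l_2\Big(1-\frac{d_I}{d_2}\Big)=\frac{l_1l_2(d_2-d_1)}{(l_1+l_2)d_2}\le l_1\Big(\frac{d(y_2)}{d(q)}-1\Big).
\]
So the second term of (\ref{str}) is at most $\ell l_1$, and (\ref{key}) follows.

Now (\ref{cell}), (\ref{dual}) and (\ref{key}) give
\begin{align*}
\E p&=\int_0^1p(1+\varphi\bar d)+\int_0^1\varphi t-x\int_0^1\varphi\\
&\le\ell q+x\int_q^1\frac1d-\mu qT+\frac kN\,\E Z_+ .
\end{align*}
Thus $S_k(\ell,q)\le\ell-\E p\le s$, and $x$ is the value of a feasible pair.

\textit{Construction.} Take any pair with $T\le k$ and $x=\ell d(q)>k$. We choose a bonus such that $t=T$ on $[0,q]$.

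If $T\le kq^n$, take $\mu=0$. Pay $T/q^n$ when all $y_i\le q$, and nothing otherwise. (If $q=0$, pay nothing.)

If $kq^n<T\le k$, pay $k$ when $Z>0$, and nothing otherwise. For $\mu>0$ the variable $Z$ has no atom at zero. Hence $\Pr(Z>0\mid y_1\le q)$ is continuous in $\mu$. It tends to $q^n$ as $\mu\downarrow0$ and equals $1$ at $\mu=n/a$. Choose $\mu$ so that it equals $T/k$.

In both cases (\ref{dual}) is an equality at the chosen $\mu$ and holds at every other $\mu$. Therefore $\int_q^1t/d$ equals the maximum in the definition of $S_k$. Set
\begin{equation}\label{prices}
p(y)=\ell\ \text{ for }y\le q,\qquad p(y)=\frac{x-t(y)}{d(y)}\ \text{ for }y>q .
\end{equation}
On $(q,1]$ the function $t$ is nondecreasing, so $p$ is positive, below $\ell$ and strictly decreasing there. The bonus is thus a function of observed prices. Moreover, $\ell-\E p=S_k(\ell,q)$.

Apply this to the maximizer of (\ref{prog}) with the largest $\ell$. Its value exceeds $k$, and it has $\ell=v$ or $S_k=s$. Indeed, suppose that both constraints were slack. If $q>0$, we could raise $\ell$ and lower $q$, keeping $x$ fixed and reducing $T=n(x-a\ell)/N$. If $q=0$, we could simply raise $\ell$. It follows that $R=\min\{v,s+\E p\}=\ell$.

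The equality in (\ref{enf}) holds by construction. Prices above $\ell$ sell nothing. A price $p'<\ell$ sells $d(y)$, where $y=1-F(p')\ge q$, and (\ref{prices}) gives $p'\le x/d(y)$. Hence $x\in X(k)$.
\end{proof}

These propositions solve the repeated game.

\begin{theorem}
Let $N\ge2$, $\lambda,\delta\in(0,1)$, $0<s<v$ and $c\ge0$. The set of symmetric equilibrium payoffs is
\[
[\,m(k^*),\ M(k^*)-k^*\,],
\]
where $m$ and $M$ are given by Propositions 3 and 4, and $k^*$ is the largest solution of (\ref{fix}). Both endpoints are attained by strategies with at most two states. If $0<k^*<k_0$, the best payoff is attained as follows. In the collusive state each firm charges a list price with probability $q\in(0,1)$, and otherwise draws a lower price from the atomless distribution in (\ref{prices}). Each collusive period is followed by a price war with positive probability.
\end{theorem}

\begin{proof}
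Only the claims for $0<k^*<k_0$ remain. If $q=0$, the value of (\ref{prog}) is at most $\pi^*$, whereas $M(k^*)\ge\pi^*+k^*$. If $q=1$, then $S_{k^*}=0$, so $\ell=v$ and $T=k_0>k^*$, which is infeasible. Finally, the bonus vanishes when no firm charges the list price. This happens with probability $(1-q)^N>0$.
\end{proof}

\section{The critical discount factors}

\subsection{The monopoly allocation}

Suppose $\lambda\ge\hat\lambda$. By (\ref{jensen}), $\lambda>h\ge s/v$, so $k_0>s/N>k_1$. Proposition 3 gives $m(k)=a\sigma$ for all $k\ge s/N$. A bonus large enough to support the price $v$ can therefore also support the harshest possible punishment.

\begin{theorem}
Let $N\ge2$ and $\lambda\ge\hat\lambda$. An equilibrium with industry payoff $v$, symmetric or not, exists if and only if $\delta\ge\overline\delta$. This threshold increases strictly with $\lambda$. If $\delta<\overline\delta$, every symmetric equilibrium with a positive payoff uses a nondegenerate price distribution on its path with positive probability.
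\end{theorem}

\begin{proof}
The condition $\delta\ge\overline\delta$ is equivalent to $k_0\le\delta(v/N+k_0-a\sigma)$. It gives $k^*\ge k_0$, and Theorem 1 then yields the payoff $v/N$.

Conversely, in any equilibrium a firm can secure $a\sigma$. This is clear if $\sigma=0$. If $\sigma>0$, a non-shopper whose first quotation is just below $\sigma$ can save less than $s$ by searching, so she buys. If industry payoff is $v$, all prices on the path are at least $v$, and a firm that undercuts $v$ sells at least $a+\lambda$. Adding the incentive constraints gives
\[
v\ge(1-\delta)N(a+\lambda)v+\delta Na\sigma,
\]
which is $\delta\ge\overline\delta$. Monotonicity follows from
\[
\frac{\overline\delta}{1-\overline\delta}=\frac{\lambda nv}{v-\sigma+\lambda\sigma}.
\]

Finally, suppose that a symmetric equilibrium with a positive payoff uses only degenerate distributions on its path. Let $\bar V\in(0,v/N]$ be the essential supremum of its values on the path. At a history with value $V$ close to $\bar V$, the common price satisfies $(1-\delta)p/N\ge V-\delta\bar V>0$. Deterring undercutting requires $(1-\delta)\lambda np/N\le\delta(\bar V-a\sigma)$. Letting $V\to\bar V$ gives
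\[
(1-\delta)\lambda n\le\delta(1-a\sigma/\bar V)\le\delta\big(1-(1-\lambda)\sigma/v\big),
\]
so $\delta\ge\overline\delta$.
\end{proof}

\subsection{Deriving the inequality}

Suppose now that $\lambda>\hat\lambda$, so that $\pi^*=as/h<av$. By Proposition 1, $k^*>0$ if and only if $k\le\delta[M(k)-m(k)]$ for some $k>0$. Observe that
\[
\frac{k}{\underline\delta}=\frac{\kappa+kG}{h}.
\]
We first consider small values of $k$.

\begin{proposition}
If $N\ge2$, $\lambda>\hat\lambda$ and $\delta>\underline\delta$, some symmetric equilibrium pays more than $\pi^*$.
\end{proposition}

\begin{proof}
For $0<k<k_1$, sufficiently fine partitions are admissible. Since $G_P<G$,
\begin{equation}\label{mloc}
m(k)\le\pi^*-kG/h .
\end{equation}
Fix $\gamma\in(0,1)$. Put $x=\pi^*+\gamma\kappa/h$ and $\ell=(x-\kappa)/a$, and define $q$ by $\lambda\ell q^n=\kappa$. Then $\ell d(q)=x$ and $T=k$. As $k\downarrow0$, we have $\ell\to p^*<v$ and $q\to0$.

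Consider the bonus that pays $k$ when some $y_i\le q$. It has $t=k$ on $[0,q]$ and $t\le knq$ elsewhere. By (\ref{dual}),
\begin{equation}\label{Sbound}
aS_k(\ell,q)\le\int_q^1\big[a\ell-(x-knq)g(y)\big]dy .
\end{equation}
The right side is at most
\[
xh-\kappa+(\kappa+kn)q=as-(1-\gamma)\kappa+o(k).
\]
So $(\ell,q)$ is feasible for small $k$, and $M(k)\ge\pi^*+\gamma\kappa/h$. Taking $\gamma$ close to $1$ gives $k\le\delta[M(k)-m(k)]$ and $M(k)-k>\pi^*$. Hence $k^*\ge k$ and $M(k^*)-k^*>\pi^*$.
\end{proof}

For the converse we must consider every $k>0$. We first show that $M=M(k)$ satisfies
\begin{equation}\label{Mbound}
\int_0^1\big(M(1-g)-\kappa\big)_+\le as .
\end{equation}
For $k<k_0$, the maximizer of (\ref{prog}) has $as\ge aS_k\ge\int_0^1(a\ell-Mg)_+$, and $T\le k$ gives $a\ell\ge M-\kappa$. For $k\ge k_0$, we have $M=v/N+k\le\kappa d(1)/\lambda$, so the integrand vanishes.

Inequality (\ref{Mbound}) can be written $hM\le as+\kappa-\int_0^1(\kappa-M(1-g))_+$. In particular $M\le(as+\kappa)/h$, and therefore $hM\le as+\kappa-L(k)$, where
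\[
L(k)=\int_0^1\Big(\kappa-\frac{as+\kappa}{h}\,(1-g)\Big)_+ .
\]
Define also $\Delta(k)=as-kG-h\,m(k)$. Then
\[
M(k)-m(k)\le\frac{k}{\underline\delta}+\frac{\Delta(k)-L(k)}{h}.
\]
The term $\Delta$ is the extra severity gained by pooling prices in the war state. The term $L$ is the loss from capping prices in the collusive state. It remains to prove that
\begin{equation}\label{goal}
\Delta(k)<L(k)\qquad\text{for all }k>0\text{ and }N\ge3 .
\end{equation}

\subsection{Solving the inequality}

By (\ref{mloc}) and monotonicity, $m(k)=\widetilde m(k)<\pi^*$ for every $k>0$. Inequality (\ref{pool}) gives $\Delta(k)\le(as-k)(1-h/\lambda)$, with equality at $k_1$. This bound decreases in $k$, while $L$ is nondecreasing. It is therefore enough to treat $0<k\le k_1$.

In this range $m=m(k)$ equals $x_P$ for an admissible partition $P$. At $k_1$ this is the trivial partition. Hence
\[
\Delta=(m-k)(G-G_P).
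\]
Put $\xi=\kappa/(as)\in(0,1]$ and $\varepsilon=k/m$. By (\ref{pool}), $m\ge as(1+1/\beta)$, so
\begin{equation}\label{eps}
\varepsilon\le\xi\,\frac nN\,\frac{\beta}{1+\beta}.
\end{equation}
We bound $\Delta$ from above and $L$ from below.

\begin{proposition}
Let $0<k\le k_1$. If $N\ge4$, then $\Delta\le\frac23\varepsilon\,kG$. If $N=3$, then
\[
\Delta\le\frac{3\varepsilon}{(2+u)^2}\,kG,
\]
where $u\in(0,1)$ solves $u+u^2=2-3\varepsilon$.
\end{proposition}

\begin{proof}
Take $j=2$ if $N=3$, and $j=3$ if $N\ge4$. Suppose first that $\varepsilon<j/(j+1)$. For $N=3$ this always holds, by (\ref{eps}). Choose $u\in(0,1)$ so that $\psi(z)=(u+(1-u)z)^j$ has mean $A=1-\varepsilon$ on $[0,1]$. Let $H=(\int_0^11/\psi)^{-1}$ be its harmonic mean.

Fix $I\in P$, map it increasingly and affinely onto $[0,1]$, and let $f=A\,d/d_I$ in the new variable. Then $f$ has mean $A$, and admissibility gives $f(1)\le1=\psi(1)$. The function $d^{1/n}$ is convex, being the $n$-norm of an affine vector. Since $j\le n$, the difference $f^{1/j}-\psi^{1/j}$ is convex too. Thus $f-\psi$ is nonnegative up to some point and nonpositive afterwards. Its integral is zero and $1/(f\psi)$ is decreasing, so
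\[
\int_0^1\Big(\frac1\psi-\frac1f\Big)=\int_0^1\frac{f-\psi}{f\psi}\ge0 .
\]
Equivalently, $a|I|/d_I\ge(H/A)\int_Ig$. Summing over $I$ gives $G_P\ge GH/A$, and hence
\[
\Delta\le mG(A-H)=kG\,\frac{A-H}{\varepsilon}.
\]

For $j=2$, we have $A=(1+u+u^2)/3$ and $H=u$. Therefore $(A-H)/\varepsilon^2=3/(2+u)^2$.

For $j=3$, we have $A=(1+u)(1+u^2)/4$ and $H=2u^2/(1+u)$. Therefore
\[
\frac{A-H}{\varepsilon^2}=\frac{4(1+4u+u^2)}{(1+u)(3+2u+u^2)^2}\le\frac23,
\]
because the denominator is at least $9+21u+12u^2\ge6(1+4u+u^2)$.

Finally, if $N\ge4$ and $\varepsilon\ge3/4$, then $\Delta\le(m-k)G\le kG/3\le\frac23\varepsilon\,kG$.
\end{proof}

\begin{proposition}
Let $N\ge3$, $0<k\le k_1$ and $\theta=h\xi/(1+\xi)$. Then
\[
L>k\Big(\frac\theta\beta\Big)^{1/n}\Big(1+\frac{N\theta}{n(2n+1)}\Big)\qquad\text{and}\qquad\frac h\beta\ge\frac{G^n}{N}.
\]
\end{proposition}

\begin{proof}
We have $\theta<h<1-g(1)$. Integrating over the level sets of $1-g$ gives
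\[
L=\frac\kappa\theta\int_0^1\big(\theta-(1-g)\big)_+=\frac\kappa\theta\int_0^\theta\Big(\frac{z}{\beta(1-z)}\Big)^{1/n}dz .
\]
The first claim follows from $(1-z)^{-1/n}>1+z/n$.

For the second, let $\rho=\beta z^n/N$ and $\zeta(z)=z/(1-\rho)$ on the interval of $z\ge0$ where $\rho<1$. This function increases from $0$ to $\infty$. Since $n\ge2$,
\[
\zeta'(z)=1+\frac{N\rho-\rho^2}{(1-\rho)^2}\le1+\frac{N\rho}{(1-\rho)^n}=\frac1{g(\zeta(z))}.
\]
Choose $z_1$ with $\zeta(z_1)=1$. Then $G=\int_0^{z_1}g(\zeta)\zeta'\le z_1$. Hence
\[
G+\beta G^n/N\le z_1+\beta z_1^n/N=1,
\]
which is the second claim.
\end{proof}

\begin{proposition}
Inequality (\ref{goal}) holds.
\end{proposition}

\begin{proof}
As shown above, we may assume $k\le k_1$.

Let $N\ge4$. For $n\ge3$ we have
\[
\Big(\frac{3N}{2n}\Big)^n\ge\Big(\frac32\Big)^n\frac{64}{27}\ge2N .
\]
The last inequality is an equality at $n=3$ and follows by induction for larger $n$. Propositions 6 and 7, with (\ref{eps}), now give
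\[
\frac{L}{kG}>\Big(\frac{\xi}{N(1+\xi)}\Big)^{1/n}\ge\xi\,(2N)^{-1/n}\ge\frac{2n}{3N}\,\xi\ge\frac23\,\varepsilon\ge\frac{\Delta}{kG}.
\]

Let $N=3$ and $\alpha=\arctan\sqrt\beta$. Then $G=\alpha/\sqrt\beta$ and $h=1-\alpha\cot\alpha$. We have $\theta\ge h\xi/2$ and $1+0.15h\xi\ge\sqrt\xi\,(1+0.15h)$. Proposition 7 therefore gives
\[
\frac{L}{kG}>\xi B_1(\beta),\qquad B_1(\beta)=\frac{\sqrt{h/2}}{\alpha}\,(1+0.15h).
\]
In Proposition 6, $u$ decreases with $\varepsilon$. Using (\ref{eps}), we obtain
\[
\frac{\Delta}{kG}\le\xi B_2(\beta),\qquad B_2(\beta)=\frac{1-u_1}{2+u_1},
\]
where $u_1>0$ solves $u_1+u_1^2=2/(1+\beta)$.

The function $B_2$ is increasing and below $1/2$. The expansion
\[
\frac{1-\alpha\cot\alpha}{\alpha^2}=\sum_{i\ge1}\frac{2}{\pi^2i^2-\alpha^2}
\]
shows that $B_1$ is increasing, with limit $1/\sqrt6$ at zero. It is thus enough to evaluate $B_1$ at the left endpoint and $B_2$ at the right endpoint of four intervals:
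\begin{center}
\begin{tabular}{l|cccc}
$\beta$&$(0,9]$&$[9,36]$&$[36,100]$&$[100,\infty)$\\\hline
$B_1$ is above&$0.408$&$0.470$&$0.490$&$0.5006$\\
$B_2$ is below&$0.382$&$0.463$&$0.486$&$0.5$
\end{tabular}
\end{center}
Hence $B_1>B_2$ everywhere.
\end{proof}

We can now identify the discount factor at which symmetric collusion begins.

\begin{theorem}
Let $N\ge3$, $\lambda>\hat\lambda$ and $c\ge0$. If $\delta\le\underline\delta$, every symmetric equilibrium plays the one-shot equilibrium after every history. If $\delta>\underline\delta$, some symmetric equilibrium pays more than $\pi^*$. The threshold $\underline\delta$ increases strictly with $\lambda$, and $\underline\delta<\overline\delta$.
\end{theorem}

\begin{proof}
Proposition 8 gives $M(k)-m(k)<k/\underline\delta$ for all $k>0$. If $\delta\le\underline\delta$, then $k^*=0$, and every continuation payoff equals $m(0)=M(0)=\pi^*$. Current prices therefore form a one-shot equilibrium. The case $\delta>\underline\delta$ is Proposition 5. Monotonicity holds because $G$ decreases strictly with $\lambda$. Finally, (\ref{jensen}) gives $\underline\delta<\lambda n/(1+\lambda n)\le\overline\delta$.
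\end{proof}

The assumption $N\ge3$ cannot be dropped. Let $N=2$, $\lambda=0.9$, $v=2s$ and $k=as/2$, so that $m(k)=19as/18$. For $\ell=1.36s$ and $q=as/(\lambda\ell)$, the bound (\ref{Sbound}) gives $S_k<0.994s$. Hence $M(k)\ge2.36as$. At $\delta=0.384$ it follows that $k^*\ge k$, and the best payoff is at least $1.86as$, against $\pi^*\approx1.20as$. Yet formula (\ref{lower}) gives $\underline\delta\approx0.387$. For a duopoly the payoff set is still given by Theorem 1, but collusion can begin below $\underline\delta$.

\section*{References}
\noindent
\textbf{Abreu, D. (1986)}: \textit{Extremal Equilibria of Oligopolistic Supergames}, Journal of Economic Theory 39, 191--225.\\
\textbf{Abreu, D. (1988)}: \textit{On the Theory of Infinitely Repeated Games with Discounting}, Econometrica 56, 383--396.\\
\textbf{Abreu, D., Pearce, D. and Stacchetti, E. (1990)}: \textit{Toward a Theory of Discounted Repeated Games with Imperfect Monitoring}, Econometrica 58, 1041--1063.\\
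\textbf{Bernheim, B.D. and Madsen, E. (2017)}: \textit{Price Cutting and Business Stealing in Imperfect Cartels}, American Economic Review 107, 387--424.\\
\textbf{Cronshaw, M. and Luenberger, D. (1994)}: \textit{Strongly Symmetric Subgame Perfect Equilibria in Infinitely Repeated Games with Perfect Monitoring and Discounting}, Games and Economic Behavior 6, 220--237.\\
\textbf{de Roos, N. and Smirnov, V. (2020)}: \textit{Collusion with Intertemporal Price Dispersion}, RAND Journal of Economics 51, 158--188.\\
\textbf{De Tullio, J. and Puleio, G. (2021)}: \textit{Sustainability of Collusion and Market Transparency in a Sequential Search Market: a Generalization}, arXiv:2105.02094. Published in Economia Aziendale Online 14(1), 2023, 1--14.\\
\textbf{Fudenberg, D., Kreps, D. and Maskin, E. (1990)}: \textit{Repeated Games with Long-Run and Short-Run Players}, Review of Economic Studies 57, 555--573.\\
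\textbf{Green, E. and Porter, R. (1984)}: \textit{Noncooperative Collusion under Imperfect Price Information}, Econometrica 52, 87--100.\\
\textbf{Janssen, M., Moraga-Gonz\'alez, J.L. and Wildenbeest, M. (2005)}: \textit{Truly Costly Sequential Search and Oligopolistic Pricing}, International Journal of Industrial Organization 23, 451--466.\\
\textbf{Lambson, V. (1987)}: \textit{Optimal Penal Codes in Price-Setting Supergames with Capacity Constraints}, Review of Economic Studies 54, 385--397.\\
\textbf{Petrikaite, V. (2016)}: \textit{Collusion with Costly Consumer Search}, International Journal of Industrial Organization 44, 1--10.\\
\textbf{Schultz, C. (2005)}: \textit{Transparency on the Consumer Side and Tacit Collusion}, European Economic Review 49, 279--297.\\
\textbf{Schultz, C. (2017)}: \textit{Collusion in Markets with Imperfect Price Information on Both Sides}, Review of Industrial Organization 50, 287--301.\\
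\textbf{Stahl, D. (1989)}: \textit{Oligopolistic Pricing with Sequential Consumer Search}, American Economic Review 79, 700--712.\\
\textbf{Weitzman, M. (1979)}: \textit{Optimal Search for the Best Alternative}, Econometrica 47, 641--654.

\end{document}
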